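# The Price of Combining Quantile Calibration with Moment Matching on Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile calibration and moment matching are standard checks on a probabilistic forecast. Over $T$ rounds of an arbitrary sequence, either one can be enforced with cumulative error $O(\log T)$, however many moments are matched. We determine the cost of enforcing both. Suppose the cumulative error on the first $k\ge2$ moments must stay below $D$. Then the optimal cumulative quantile error is $\Theta(\min\{T,kT/D\})$ for $2\le D\le c\sqrt{kT}$, and it is $T/D$, up to logarithms, for $10\sqrt{kT}\le D\le T$. The joint minimax rate is therefore $\sqrt{k/T}$, and the tradeoff has a cliff: changing the moment budget by a constant factor can change the quantile error by a factor of about $k$. When all quantile levels are tested, the lower bounds also hold for randomized forecasters on fixed sequences. Deterministic forecasters attain the upper bounds.

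## 1 Introduction

A probabilistic forecast usually has several users. Consider a daily forecast of river flow. A flood warning service reads off quantiles and needs them to be exceeded with the stated frequencies. A dam operator sums the expected values of a nonlinear revenue curve and needs the total to match realized revenue. The first user asks for *quantile calibration*, and the second asks for *moment matching*.

Marx, Kuleshov and Ermon (2025) give a general method for serving such users with no assumptions on the data. They encode each requirement as a payoff and apply Blackwell approachability to the direct sum, so every average error decays as $O(1/\sqrt T)$. Quantile calibration with moment matching is their example of such a combination, and their recalibration experiments enforce it. We ask: *how much better can any forecaster do on this pair?*

Sampling noise does not answer this question, because a forecaster can cancel its past errors. Repeating the last outcome matches all moments at rate $1/T$. A forecast that ignores the data calibrates all quantiles at nearly the same rate. Any polynomial slowdown must come from a conflict between the two requirements. We show that there is such a conflict and measure it.

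We contribute the following.

1. We determine the tradeoff between the two errors on both sides of a cliff at cumulative moment error $\Theta(\sqrt{kT})$. The bounds match up to constants below the cliff and up to logarithms above it. For the median, they match up to constants on both sides.
2. We show that the direct-sum guarantee of Marx et al. is tight in both $k$ and $T$, for two payoffs that each have rate $1/T$ alone.
3. We improve that guarantee when one error matters more. Any $k$ continuous statistics can be matched within a hard budget $D\ge 28(k+1)$, at a cost of $O(k/D)$ per round to any unit-bounded payoff in their framework. Below the cliff, this cost is optimal in the worst case.
4. We show that matching the whole marginal distribution is incompatible with quantile calibration, and we find the exact tradeoff.

## 2 Problem Setting

**Online Learning.** The horizon $T$ is known. In round $t$, Forecaster announces a distribution $p_t$ on $[-1,1]$ with cdf $F_t$. Nature sees it and chooses $y_t\in(-1,1)$. As in Appendix B of Marx et al., forecasts may use a slightly larger set than outcomes. This only strengthens our lower bounds. Forecasters are deterministic unless stated otherwise.

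**Calibration.** We work with cumulative errors. Let $U_t=F_t(y_t)$, and fix a set of levels $\mathcal A\subseteq(0,1)$ that contains $1/2$. The *quantile error* is
$$Q_t=\sup_{q\in\mathcal A}\Big|\sum_{s\le t}\big(\mathbf 1\{U_s\le q\}-q\big)\Big|.$$
For a function $f$, let $S_t(f)=\sum_{s\le t}\big(f(y_s)-\mathbb E_{p_s}f\big)$. The *moment error* is
$$M_t=\sup\{S_t(f): f\text{ a polynomial of degree at most }k,\ |f|\le1\text{ on }[-1,1]\}.$$
This norm on the first $k$ moment errors does not depend on a basis. Let $\tau_j$ be the $j$th Chebyshev polynomial. If $f=\sum_j a_j\tau_j$ and $|f|\le1$, then $\sum_{j\ge1}a_j^2\le2$ by orthogonality. Hence
$$M_t\le\sqrt2\,\big\|(S_t(\tau_1),\dots,S_t(\tau_k))\big\|_2.\tag{1}$$

**Blackwell Forecasting.** Marx et al. consider Hilbert-valued payoffs $\pi(x,p,y)$, where $x$ is a feature and $y$ lies in a compact metric space. We call a payoff *admissible* if it meets their three conditions: $\|\pi\|^2\le B$, $\mathbb E_{y\sim p}\,\pi(x,p,y)=0$, and $\pi$ is Wasserstein continuous in $p$. They prove that for every vector $\theta$ and feature $x$, some forecast $p$ satisfies
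$$\langle\theta,\pi(x,p,y)\rangle\le0\quad\text{for all }y.\tag{2}$$
It follows that Forecaster can keep $\|\sum_{t\le T}\pi_t\|\le\sqrt{BT}$, where $\pi_t=\pi(x_t,p_t,y_t)$. For a direct sum of payoffs, the constants $B$ add. The Chebyshev payoff in (1) has $B=\Theta(k)$.

## 3 The Joint Forecasting Game

**Definition 3.1.** A pair $(A,D)$ is *achievable* if some forecaster ensures $Q_t\le A$ and $M_t\le D$ for all $t\le T$ on every sequence. Let $A^*(D)$ be the infimum of such $A$. The pair is *achievable in expectation* if some randomized forecaster ensures $\mathbb EQ_t\le A$ and $\mathbb EM_t\le D$ for all $t\le T$ on every sequence fixed in advance.

**Moment Matching Alone.** Let $y_0=0$ and $p_t=\delta_{y_{t-1}}$. The sum $S_t(f)$ telescopes, so $M_t\le2$ for every $k$.

**Quantile Calibration Alone.** The forecast $u\delta_{-1}+(1-u)\delta_1$ forces $U_t=u$. A low-discrepancy sequence of values $u$ gives $Q_t=O(\log T)$. For the median alone, alternating between two values gives $Q_t\le1/2$.

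**Both Together.** The following is our main result.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following hold for all $2\le k\le T$.*

*(a) If $2\le D\le c\sqrt{kT}$, then*
$$c\min\{T,kT/D\}\le A^*(D)\le C\min\{T,kT/D\}.$$

*(b) If $10\sqrt{kT}\le D\le T$, then*
$$cT/D\le A^*(D)\le C(T/D)\log^3T.$$
*If all levels are multiples of $2^{-L}$, then $L^3$ can replace $\log^3T$.*

*When $\mathcal A=(0,1)$, both lower bounds also hold for achievability in expectation.*

Thus for small $\epsilon$, bringing both average errors below $\epsilon$ takes $\Theta(k/\epsilon^2)$ rounds. Either one alone takes $\tilde O(1/\epsilon)$ rounds.

To see the cliff, test only the median and let $T$ be large. With moment budget $10\sqrt{kT}$, the optimal quantile error has order $\sqrt{T/k}$. With budget $c\sqrt{kT}$, it has order $\sqrt{kT}$.

## 4 Lower Bounds for the Joint Game

All proofs are in Appendix A. In Theorems 4.1 and 4.3, Nature never plays an atom of the forecast, so these bounds do not depend on how $U_t$ is defined at atoms.

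### 4.1 The Cost of a Small Moment Error

**Theorem 4.1.** *Let $k\ge2$. Suppose that $(A,D)$ is achievable, or that $\mathcal A=(0,1)$ and $(A,D)$ is achievable in expectation. Then*
$$A+10D\ge10^{-11}\,T\min\{1,k/D\}.$$

The proof has two steps. First, Nature watches a sum of a quantile error and the error of a polynomial with a tall bump. A forecast that keeps this sum from growing must put constant mass on the right slope of the bump, and constant mass where the bump has a different height. The bump then has constant variance under the forecast, and Nature turns this variance into a gain.

Second, degree $k$ leaves room for $\Omega(k)$ nearly disjoint bumps. Nature visits them from left to right and spends only $O(D/k)$ of the moment budget on each. To stop Forecaster from preparing for the next bump, Nature chooses it from a pair at the last moment.

The quantile payoff is discontinuous, but this is not the source of the bound. For $0<h<1$, define the smoothed payoff
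$$\pi_h(p,y)=\tfrac12\,\mathbb E_{X\sim p}\operatorname{clip}\big((y-X)/h\big),$$
where clip truncates to $[-1,1]$. This payoff is admissible on $[-1,1]$. Forecasting $\delta_1$ or $\delta_{-1}$, according to the sign of its running sum, keeps that sum in $[-1/2,1/2]$.

**Corollary 4.2.** *Let $k\ge2$ and $h\le1/(3k^2T)$. If a forecaster ensures $\sum_{t\le T}\pi_h(p_t,y_t)\le A$ and $M_T\le D$ on every sequence, then*
$$A+10(D+1)\ge10^{-11}\,T\min\{1,k/(D+1)\}.$$

By (1), the direct sum of $\pi_h$ and the Chebyshev payoff has minimax cumulative norm $\Omega(\sqrt{kT})$ for large $T\ge k$. This matches the upper bound $\sqrt{BT}$ of Marx et al.

### 4.2 The Cost of a Small Quantile Error

On the other side of the cliff, the second moment alone gives the bound.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, $A(A+4D)\ge2T/25$.*

### 4.3 Matching the Whole Marginal Distribution

Marginal calibration (Gneiting et al., 2007) compares the average forecast cdf with the empirical cdf. Its cumulative error is
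$$\mathrm{Marg}_T=\sup_z\Big|\sum_{t\le T}\big(F_t(z)-\mathbf 1\{y_t\le z\}\big)\Big|.$$
Repeating the last outcome gives $\mathrm{Marg}_T\le1$.

**Proposition 4.4.** *Let $\mathcal A=(0,1)$ and $a\in[0,1]$. If a randomized forecaster has $\mathbb EQ_T\le aT$ on every fixed sequence, then the supremum of $\mathbb E\,\mathrm{Marg}_T$ over fixed sequences is at least $(1-a)^2T/2$. Conversely, a deterministic forecaster ensures $Q_T\le aT+1$ and $\mathrm{Marg}_T\le(1-a)^2T/2+1$.*

So the minimax value of the larger of the two average errors tends to $2-\sqrt3\approx0.27$.

## 5 Algorithms

### 5.1 A Half-Space Oracle Without Smoothing

Inequality (2) does not cover the unsmoothed quantile payoff. We replace it with an oracle built from a monotone path in a matrix. A *step function* is a function on $(0,1]$ that is constant on each interval $((j-1)/m,j/m]$, for some integer $m$.

**Proposition 5.1.** *For every step function $G$, polynomial $f$ and $\delta>0$, there is a finitely supported forecast $p$ whose cdf $F$ satisfies, for all $y\in(-1,1)$, both $0<F(y)<1$ and*
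$$G(F(y))+f(y)-\mathbb E_pf\le\int_0^1G+\delta.$$

### 5.2 Barrier Forecasting

To enforce a small moment budget, we replace the squared norm in Blackwell forecasting by a barrier. Let $\mathcal W$ be any $(k+1)$-dimensional space of continuous functions on a compact metric space, containing the constants. Define $M_t$ with $\mathcal W$ in place of the polynomials.

Let $P$ be the cone of nonnegative functions in $\mathcal W$. For a linear functional $\Lambda$ on $\mathcal W$, set
$$N(\Lambda)=\int_Pe^{-\Lambda(f)}\,df.$$
The other objective enters through a test $\gamma_t(p,y)\in[-1,1]$, which may depend on the history and the current feature.

> **Algorithm 1: Barrier Forecasting**
>
> Set $\beta=D/(2k+2)$. Among functionals with $\Lambda(1)=D/2$, choose $\Lambda_0$ that minimizes $N$ up to a factor $e^{1/\beta}$. For $t=1,\dots,T$:
>
> 1. Let $\ell_t\in P$ be the mean of the density $e^{-\Lambda_{t-1}(f)}/N(\Lambda_{t-1})$ on $P$.
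> 2. Announce $p_t$ such that $\gamma_t(p_t,y)+\beta\big(\mathbb E_{p_t}\ell_t-\ell_t(y)\big)\le1/\beta$ for all outcomes $y$.
> 3. Observe $y_t$ and set $\Lambda_t=\Lambda_0+S_t$.

**Theorem 5.2.** *Let $D\ge28(k+1)$ and $A=4\sqrt T+198(k+1)T/D$.*

*(a) In the game of Section 3, $(A,D)$ is achievable.*

*(b) For every such space $\mathcal W$ and every admissible payoff, some forecaster ensures $M_t\le D$ and $\|\sum_{s\le t}\pi_s\|\le\sqrt B\,A$ for all $t\le T$.*

Reweighting the direct sum cannot give this guarantee, since its bound on each component is always at least of order $\sqrt T$.

### 5.3 Forecasting with Corrective Rounds

When the moment budget is large, Forecaster can afford about $D$ rounds in which it dictates $U_t$ with a two-point forecast. We use these rounds to balance the Haar coefficients of the values $U_t$.

**Theorem 5.3.** *Let $10\sqrt{kT}\le D\le T$, and let $L\ge1$ be an integer. Some forecaster ensures, for all $t\le T$, that $M_t\le D$ and*
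$$\Big|\sum_{s\le t}\big(\mathbf 1\{U_s\le q\}-q\big)\Big|\le150L^3T/D$$
*for every multiple $q\in[0,1]$ of $2^{-L}$.*

## 6 Related Work

Gneiting et al. (2007) show by example that neither quantile calibration (their probabilistic calibration) nor marginal calibration implies the other. We study whether both can be enforced. The closest joint guarantee is the direct-sum bound of Marx et al. (2025). Gibbs and Candès (2021), Ding et al. (2025) and Liu et al. (2026) calibrate one or many quantiles online, in some regimes at rate $1/T$, but they do not constrain moments. We know of no earlier lower bound for the joint problem.

The closest lower bound in technique is that of Ji and Gu (2026). They prove that binary smooth calibration error is $\Omega(\sqrt T)$ by adding one linear test to the square of another. Our proof of Theorem 4.3, and each stage in the proof of Theorem 4.1, uses a potential of this form. They also replace a randomized forecaster by its mean, and they preserve an error by repeating an outcome, following Qiao and Valiant (2021) and Qiao and Zheng (2024). We use both devices. The new steps are the variance lemma and the sweep over bumps, which produce the factor $k$ and the cliff. Collina et al. (2026) prove tight bounds for multicalibration, and Hu et al. (2026) do so for calibration together with excess loss. Both condition on the forecast value, so their calibration objectives are already slow alone.

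Our algorithms use several known tools. The function $\log N$ is the universal barrier of a cone (Güler, 1996). The quantile test in Theorem 5.2(a) is a random-playout relaxation (Rakhlin et al., 2012). Balancing Haar coefficients online comes from Dwivedi et al. (2019), and Bansal et al. (2020) combine it with a hyperbolic cosine potential.

## 7 Conclusion

Quantile calibration and moment matching are each nearly free, but together they cost $\sqrt{k/T}$ per round. Either error can be pushed below the direct-sum guarantee at the expense of the other. The product of the two cumulative errors is about $kT$ when moments are favored and about $T$ when quantiles are favored.

**Limitations.** We locate the cliff only up to a constant factor, and the constants are not optimized. Above the cliff, a factor $\log^3T$ remains when all levels are tested. The quantile upper bounds use the convention $U_t=F_t(y_t)$ and the two spare endpoints. We make no claim about running time. The lower bound in Proposition 4.4 uses outcomes of unbounded precision.

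## A Proofs

### A.1 Reduction to One Quantile Test

Under the assumptions of Theorem 4.1, there are a deterministic forecaster and a function $g$ such that, on every sequence and for all $t\le T$,
$$|Z_t|\le A\quad\text{and}\quad M_t\le D,\qquad\text{where }Z_t=\sum_{s\le t}g(U_s).\tag{3}$$

If $(A,D)$ is achievable, take $g(u)=\mathbf 1\{u>1/2\}-1/2$.

In the randomized case, take $g(u)=u-1/2$. Since $g(u)=-\int_0^1(\mathbf 1\{u\le q\}-q)\,dq$, we have $|Z_t|\le Q_t$. Replace each forecast by its mean over Forecaster's randomness, which is a function of the earlier outcomes. On a fixed sequence, $Z_t$ and $S_t(f)$ are affine in the forecasts, so Jensen's inequality gives (3).

In both cases $g$ is nondecreasing, $|g|\le1/2$, $\int g=0$ and $\int g^2\ge1/12$. Also, $g\le-1/4$ on $[0,1/4]$ and $g\ge1/4$ on $[3/4,1]$.

For a forecast $p$ with cdf $F$, write $X(u)=\min\{y:F(y)\ge u\}$. Then $F(X(u))\ge u$, and $X(u)$ has law $p$ when $u$ is uniform on $(0,1)$.

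### A.2 Proof of Theorem 4.1

Let $K=\max\{1,\lfloor k/404\rfloor\}$, so that $K\ge k/808$, and let $n=2K-1$. Partition $[-1,1]$ from left to right into equal intervals $J_1,\dots,J_n$, with midpoints $z_1,\dots,z_n$.

**Lemma A.1 (Bumps).** *There are polynomials $\phi_1,\dots,\phi_n:[-1,1]\to[0,1]$ of degree at most $k$ such that $\phi_i(z_i)=1$, $\sum_{j\ne i}\phi_j\le10^{-3}$ on $J_i$, and $\sum_j\phi_j(\pm1)\le10^{-3}$.*

*Proof.* If $n=1$, take $\phi_1(y)=1-y^2$. Otherwise let $d=101n$, which is odd, and set
$$\phi_i(y)=\Big(\frac{\tau_d(s)}{ds}\Big)^2,\qquad s=\frac{y-z_i}2.$$
This polynomial has degree $2d-2\le k$. Since $|\tau_d(\sin\vartheta)|=|\sin d\vartheta|$, we have $\phi_i(z_i)=1$ and
$$\phi_i(y)\le\min\Big\{1,\frac4{d^2(y-z_i)^2}\Big\}.$$
For $y\in J_i$ and $j\ne i$, we have $|y-z_j|\ge(2|i-j|-1)/n$. Therefore
$$\sum_{j\ne i}\phi_j(y)\le\frac{8n^2}{d^2}\sum_{m\ge1}\frac1{(2m-1)^2}=\frac{\pi^2}{101^2}<10^{-3}.$$
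The one-sided version of this sum bounds $\sum_j\phi_j(\pm1)$. ∎

**Lemma A.2 (Variance).** *Fix $i$ and $0<\eta\le1$. Let $f=\sum_jh_j\phi_j$, where all $h_j\in[0,4.1]$, $h_i\ge3.9$, and $h_j\le2$ for $j>i$. For every forecast $p$, some $y\in(-1,1)$ that is not an atom of $p$ satisfies*
$$\Gamma(y):=g(F(y))+f(y)-\mathbb E_pf+\frac\eta2\big(\phi_i(y)-\mathbb E_p\phi_i\big)^2>\frac\eta{20000}.$$

*Proof.* Write $\bar f=\mathbb E_pf$. By Lemma A.1,
$$0\le f-h_j\phi_j\le0.01\quad\text{on }J_j.\tag{4}$$
So $f\le4.11$ everywhere, $f(z_i)\ge3.9$, and $f\le2.01$ to the right of $J_i$. Also $f(\pm1)\le0.01$, which gives $\Gamma(\pm1)<\Gamma(z_i)$.

It therefore suffices to find any $y\in[-1,1]$ that satisfies the inequality. An endpoint can be replaced by $z_i$. An atom can be avoided by moving slightly to the right, because $g\circ F$ is nondecreasing.

Let $H(y)=g(F(y))+f(y)-\bar f$. If $H(y)>0.005$ for some $y$, we are done. So assume $H\le0.005$ everywhere, and define
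$$e(u)=g(u)+f(X(u))-\bar f.$$
Then $e(u)\le H(X(u))\le0.005$ and $\int_0^1e=0$. In particular, $\mathbb E_pH\ge0$.

Call $u$ *good* if $e(u)\ge-0.035$. By Markov's inequality applied to $0.005-e$, the points that are not good have measure at most $1/8$. So each of $(0,1/4)$ and $(3/4,1)$ contains good points of measure at least $1/8$.

Take good points $u<1/4$ and $v>3/4$, and put $x=X(u)$ and $x'=X(v)$. Then
$$f(x)\ge\bar f+0.215,\qquad\bar f-0.535\le f(x')\le\bar f-0.245.\tag{5}$$

We first locate $x'$. By (5), $\bar f\le3.895<f(z_i)$. The bound $H(z_i)\le0.005$ now has two consequences.

- It gives $g(F(z_i))<1/4$. Hence $F(z_i)<3/4$ and $x'>z_i$.
- It gives $\bar f\ge3.395$. Hence $f(x')\ge2.86$ by (5).

Since $f\le2.01$ to the right of $J_i$, we conclude that $x'\in J_i$. By (4), $\phi_i(x')>0.6$.

If $x\notin J_i$, then $\phi_i(x)\le10^{-3}$. If $x\in J_i$, then (4) and (5) give $h_i(\phi_i(x)-\phi_i(x'))\ge0.45$. In both cases $|\phi_i(x)-\phi_i(x')|\ge0.1$. Thus
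$$\operatorname{Var}_p\phi_i=\frac12\iint\big(\phi_i(X(u))-\phi_i(X(v))\big)^2\,du\,dv\ge\frac1{6400}.$$
So $\mathbb E_p\Gamma\ge\eta/12800$, and the required $y$ exists. ∎

**Nature's strategy.** Set $r=\max\{1,200D/K\}$ and $\eta=1/(20r)$. Divide the bumps into the $K$ groups
$$\{1\},\{2,3\},\dots,\{2K-2,2K-1\}.$$

Nature plays in consecutive *sweeps* until round $T$. Within a sweep, let $Z$ be the sum of $g(U_t)$ over the rounds of that sweep so far. Let $\sigma_j$ be the corresponding sum of $\phi_j(y_t)-\mathbb E_{p_t}\phi_j$. Each bump starts the sweep with weight $w_j=2$. A sweep handles the groups in order, with one *stage* per group:

1. **Open.** Let $i$ be a member of the group with the largest $\sigma_i$. Set $w_i=4$. Set the weight of the other member, if there is one, to $0$.
2. **Play.** While $|\sigma_i|<r$, answer each forecast with the outcome from Lemma A.2, using $h_i=4+\eta\sigma_i$ and $h_j=w_j$ for $j\ne i$.
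3. **Close.** Set $w_i=4+0.1\operatorname{sign}(\sigma_i)$.

The lemma applies because $|\eta\sigma_i|<0.05$ and every bump to the right of $i$ has weight $0$ or $2$. Each sweep uses at least one round, since its first stage opens with $\sigma_1=0$.

**Analysis.** Let $R=\frac\eta2\min\{\sigma_i^2,4r^2\}$ while a stage is open, and $R=0$ otherwise. During a stage, $0\le R\le|\sigma_i|/20$. Consider the potential
$$V=Z+\sum_jw_j\sigma_j+R,$$
which starts each sweep at zero.

- Opening a stage does not decrease $V$. In the first stage all $\sigma_j$ vanish. In later stages, $4\max\{\sigma_a,\sigma_b\}\ge2\sigma_a+2\sigma_b$.
- A round of play increases $V$ by exactly $\Gamma(y_t)>\eta/20000$. Here $|\sigma_i|<r+1\le2r$ after the round, so the truncation in $R$ is inactive.
- Closing a stage increases $V$ by $0.1|\sigma_i|-R\ge r/20$.

At any time, we can bound $R$ by $|\sigma_i|/20$ and absorb it into the weight of bump $i$. This gives $V-Z\le\sum_jw'_j\sigma_j$ with all $w'_j\in[0,4.1]$. The polynomial $f=\sum_jw'_j\phi_j$ satisfies $|f|\le5$. If the sweep began after round $t_0$ and the current round is $t$, then (3) gives
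$$V-Z\le S_t(f)-S_{t_0}(f)\le10D.$$

A completed sweep of $m$ rounds therefore has
$$Z\ge\frac{\eta m}{20000}+\frac{Kr}{20}-10D\ge\frac{\eta m}{20000}.$$
A final incomplete sweep of $m$ rounds has $Z\ge\eta m/20000-10D$. Summing over sweeps gives
$$A+10D\ge\frac{\eta T}{20000}=\frac T{4\cdot10^5}\min\Big\{1,\frac K{200D}\Big\}\ge10^{-11}\,T\min\{1,k/D\}.\qquad∎$$

### A.3 Proof of Corollary 4.2

First, $M_t\le D$ holds for all $t\le T$. Otherwise some prefix has $S_t(f)>D$ for a polynomial with $|f|\le1$ and degree at most $k$. Nature could then repeat a near-maximizer of $f$ and obtain $M_T>D$.

We build a new forecaster from the given one. On outcome $y$, feed $y'=(1-h)y+h$ to the given forecaster. When it predicts $p'$, announce the law $p$ of $\operatorname{clip}(X/(1-h))$, where $X\sim p'$. For $y\in(-1,1)$,
$$F_p(y)-\tfrac12=F_{p'}(y'-h)-\tfrac12\le\pi_h(p',y').$$
So the new forecaster has $Z_T\le A$ for $g(u)=u-1/2$.

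Outcomes move by at most $2h$, and forecast mass moves by at most $h$. The Markov brothers' inequality states that $\|f'\|_\infty\le k^2\|f\|_\infty$ on $[-1,1]$ for polynomials of degree at most $k$. So the new moment error is at most $D+3k^2hT\le D+1$.

The proof of Theorem 4.1 used only $Z_T\le A$ and the bound on $M_t$. It therefore applies with $D+1$ in place of $D$. ∎

### A.4 Proof of Theorem 4.3

Use (3). Since $Q_1\ge1/2$, we have $A\ge1/2$. Let $\eta=1/(2A)\le1$. In round $t$, define
$$G(u)=\eta Z_{t-1}g(u)+\tfrac\eta2g(u)^2.$$
The oscillation of $G$ is at most $1/2+1/8<1$, and $\int G\ge\eta/24$. Let $v$ be the supremum of $G(F_t(y))-y^2$ over the non-atoms $y\in(-1,1)$ of $p_t$.

We claim that $v\ge G(u)-X(u)^2$ for every $u\in(0,1)$. If $X(u)=\pm1$, take $y$ near $0$ and use the oscillation bound. Otherwise take non-atoms $y'<X(u)<y''$, so that $F_t(y')\le u\le F_t(y'')$. Since $G$ is a convex function of the monotone function $g$,
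$$G(u)\le\max\{G(F_t(y')),G(F_t(y''))\}.$$
Letting $y'$ and $y''$ tend to $X(u)$ proves the claim.

Integrating over $u$ gives $v+\mathbb E_{X\sim p_t}X^2\ge\eta/24$. Let $f(y)=-y^2$. Nature can thus increase $\frac\eta2Z_t^2+S_t(f)$ by at least $\eta/25$ in every round. By (3), $A/4+D\ge T/(50A)$, which is the stated bound. ∎

### A.5 Proof of Proposition 4.4

**Lower bound.** Fix $\epsilon>0$. Choose $y_1,y_2,\dots\in(0,1)$ in turn, each so small that $\mathbb E\,p_t((0,y_t])\le\epsilon$. This is possible by dominated convergence. Testing at $z=0$ gives
$$\mathbb E\,\mathrm{Marg}_T\ge\sum_t\mathbb EF_t(0)\ge\sum_t\mathbb EU_t-\epsilon T.$$
Moreover,
$$\sum_tU_t=\int_0^1\#\{t:U_t>q\}\,dq\ge\int_0^1\big(T(1-q)-Q_T\big)_+\,dq=\frac{(T-Q_T)^2}{2T}.$$
Apply Jensen's inequality and let $\epsilon\to0$.

**Upper bound.** Let $u_t=(t-1/2)/T$, $l_t=(u_t-a)_+$ and $r_t=(1-u_t-a)_+$. Forecast
$$p_t=l_t\delta_{-1}+(1-l_t-r_t)\delta_{y_{t-1}}+r_t\delta_1.$$
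Then $|U_t-u_t|\le a$, so $Q_T\le aT+1$. For every $z$, we have $F_t(z)-\mathbf 1\{y_{t-1}\le z\}\in[-r_t,l_t]$. By convexity, $\sum_tl_t$ and $\sum_tr_t$ are at most $(1-a)^2T/2$. Shifting the outcomes by one round changes the sum by at most $1$. ∎

### A.6 Proof of Proposition 5.1

**Lemma A.3 (Staircase).** *Let $(a_{ij})$ be an $m\times m$ matrix with distinct entries. There are a number $\lambda$ and a monotone lattice path from $(1,1)$ to $(m,m)$ with two properties. In each row $i$, the path has a cell $(i,j(i))$ with entry at most $\lambda$. In each column $j$, it has a cell $(i(j),j)$ with entry at least $\lambda$.*

*Proof.* Call $\rho$ *feasible* if some nondecreasing map $j(\cdot)$ has $a_{i,j(i)}\le\rho$ for all $i$. The least feasible value $\lambda$ is the entry of a unique cell $c^*$.

The *$\rho$-walk* starts at $(1,1)$. It increments $i$ if $a_{ij}\le\rho$ and increments $j$ otherwise, until it leaves the matrix. If it leaves through the last row, it exhibits a map showing that $\rho$ is feasible. Conversely, if $j(\cdot)$ shows that $\rho$ is feasible, then by induction the walk never passes column $j(i)$ in row $i$. So it leaves through the last row.

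The walks for $\lambda$ and for a slightly smaller value therefore end differently. They can only separate at $c^*$, so the $\lambda$-walk reaches $c^*$. On the way, it leaves each earlier row at an entry at most $\lambda$, and each earlier column at an entry above $\lambda$.

By symmetry, the walk that starts at $(m,m)$ and decrements the indices also reaches $c^*$. It handles the later rows and columns in the same way. Join the two walks at $c^*$, which serves its own row and column. ∎

Refine the steps of $G$ so that $m$ is large, and let $G_j$ be its $j$th value. Let $x_i=-1+2i/m$, and let $\kappa$ be a Lipschitz constant of $f$ on $[-1,1]$. Apply the lemma to distinct numbers $a_{ij}$ within $1/m$ of $f(x_i)+G_j$.

Define $p$ by setting $F=(j(i)-1/2)/m$ on $[x_{i-1},x_i)$, with the remaining mass at $1$. This is a cdf because the path is monotone. The row property gives
$$G(F(y))+f(y)\le\lambda+(2\kappa+1)/m\quad\text{for all }y\in(-1,1).$$

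Let $\tilde p=\frac1m\sum_j\delta_{x_{i(j)}}$, with cdf $\tilde F$. The column property gives
$$\mathbb E_{\tilde p}f\ge\lambda-\int_0^1G-1/m.$$

It remains to compare $p$ with $\tilde p$. Along the path, $j<j(i)$ implies $i(j)\le i$, and $j>j(i)$ implies $i(j)\ge i$. So $\tilde F(x_i)\ge(j(i)-1)/m$ and $\tilde F(x_{i-1})\le j(i)/m$. It follows that
$$|F-\tilde F|\le\frac1{2m}+\tilde p(\{x_i\})\quad\text{on }[x_{i-1},x_i).$$
Thus $\int_{-1}^1|F-\tilde F|\le3/m$, and $|\mathbb E_pf-\mathbb E_{\tilde p}f|\le3\kappa/m$. The total error is at most $(5\kappa+2)/m$, which is below $\delta$ for large $m$. ∎

### A.7 Proof of Theorem 5.2

We use two published facts. A nonzero linear functional of a random vector with a log-concave density has a log-concave density (Prékopa, 1973). A nonnegative variable $\zeta$ with a log-concave density satisfies $\mathbb E\zeta^j\le j!\,(\mathbb E\zeta)^j<\infty$ for all integers $j\ge1$ (Barlow et al., 1963).

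**Lemma A.4.** *Let $\beta\ge14$. Suppose the possible outcomes are dense in the domain of $\mathcal W$, and step 2 of Algorithm 1 can always be carried out. Then for all $t\le T$,*
$$M_t\le D\qquad\text{and}\qquad\sum_{s\le t}\gamma_s(p_s,y_s)\le1+99t/\beta.$$

*Proof.* The cone $P$ contains a ball around the function $1$, so $N>0$. If $N(\Lambda)<\infty$, then $\Lambda\ge0$ on $P$. Indeed, for $f_0\in P$, the inclusion $f_0+P\subseteq P$ gives $N(\Lambda)\ge e^{-\Lambda(f_0)}N(\Lambda)$. Therefore
$$N(\Lambda)<\infty\quad\Longrightarrow\quad|\Lambda(f)|\le\Lambda(1)\|f\|_\infty\ \text{ for all }f\in\mathcal W.\tag{6}$$

By (6), the infimum of $N$ over functionals with $\Lambda(1)=D/2$ is positive. It is also finite: take a multiple of the sum of evaluations at $k+1$ points that determine $f$. So $\Lambda_0$ exists.

Write $N_t=N(\Lambda_t)$, and note that $\Lambda_t(1)=D/2$. We show by induction that $N_t<\infty$. Then (6), applied to $\Lambda_t$ and $\Lambda_0$, gives $M_t\le D$.

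Assume $N_{t-1}<\infty$. Differentiating the identity $N(s\Lambda_{t-1})=s^{-(k+1)}N_{t-1}$ at $s=1$ gives $\Lambda_{t-1}(\ell_t)=k+1$. Since $\Lambda_{t-1}\ge0$ on $P$, this implies $\min\ell_t\le1/\beta$. Applying step 2 near a minimizer of $\ell_t$ gives $\beta\,\mathbb E_{p_t}\ell_t\le3$.

Choose $\alpha\in(0,1]$ with $\alpha\beta\ell_t(y_t)=\min\{\beta\ell_t(y_t),4\}$. Draw $f$ from the density in step 1, and set
$$\xi=\mathbb E_{p_t}f-\alpha f(y_t),\qquad\zeta=\mathbb E_{p_t}f+\alpha f(y_t).$$
Then $|\xi|\le\zeta$, the variable $\zeta$ has a log-concave density, and $\mathbb E\zeta\le7/\beta\le1/2$. Since $f(y_t)\ge0$,
$$\frac{N_t}{N_{t-1}}\le\mathbb Ee^\xi\le1+\mathbb E\xi+\sum_{j\ge2}(7/\beta)^j\le1+\mathbb E\xi+\frac{98}{\beta^2}.$$
So $N_t<\infty$.

Next,
$$\gamma_t(p_t,y_t)+\beta\,\mathbb E\xi=\gamma_t(p_t,y_t)+\beta\,\mathbb E_{p_t}\ell_t-\min\{\beta\ell_t(y_t),4\}\le1/\beta.$$
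If $\beta\ell_t(y_t)\le4$, the inequality is step 2. Otherwise the middle expression is at most $1+3-4=0$. Hence
$$\gamma_t(p_t,y_t)+\beta\log(N_t/N_{t-1})\le99/\beta.$$
Sum over rounds and use $\beta\log(N_0/N_t)\le1$, which holds by the choice of $\Lambda_0$. ∎

**Part (a).** Let $\psi(u)=(\mathbf 1\{u\le j/T\}-j/T)_{j=1}^T$. With independent uniform variables $U'_s$, define
$$W_t=\mathbb E\Big\|\sum_{s\le t}\psi(U_s)+\sum_{t<s\le T}\psi(U'_s)\Big\|_\infty.$$
Let $G_t(u)$ be the value of $W_t-W_{t-1}$ when $U_t=u$. It is a step function with mean zero and oscillation at most $1$, so $|G_t|\le1$. Use the test $\gamma_t(p,y)=G_t(F_p(y))$, with $G_t(0)=0$. Proposition 5.1 with $f=-\beta\ell_t$ implements step 2 and keeps $U_t\in(0,1)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the norm defining $W_0$ exceeds $x$ with probability at most $2e^{-2x^2/T}$. So $W_0\le\sqrt{\pi T/2}$. Jensen's inequality and monotonicity between adjacent levels $j/T$ give $Q_t\le W_t+1$. By Lemma A.4,
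$$Q_t\le\sqrt{\pi T/2}+2+99T/\beta\le A.$$

**Part (b).** Rescale so that $B=1$. Let $\Sigma_t=\sum_{s\le t}\pi_s$ and $W_t=\sqrt{T+\|\Sigma_t\|^2}$. Use the test
$$\gamma_t(p,y)=\langle\Sigma_{t-1}/W_{t-1},\pi(x_t,p,y)\rangle.$$
Step 2 follows from (2), applied to the admissible payoff $\pi\oplus(\mathbb E_p\ell_t-\ell_t(y))$. Concavity of the square root gives $W_t\le W_{t-1}+\gamma_t(p_t,y_t)+1/(2\sqrt T)$. By Lemma A.4,
$$\|\Sigma_t\|\le\tfrac32\sqrt T+1+99T/\beta\le A.\qquad∎$$

### A.8 Proof of Theorem 5.3

Set $\eta=D/(100LT)$, so that $\eta L\le0.01$. For $0\le j<L$, let $\mathcal I_j$ be the partition of $(0,1]$ into left-open intervals of length $2^{-j}$. For such an interval $I$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $b_I$ be the sum of $\chi_I(U_s)$ over the rounds so far. Define
$$\Psi=\sum_I\big(\cosh(\eta b_I)-1\big),\qquad\omega_j=2^{-j}\sum_{I\in\mathcal I_j}\cosh(\eta b_I).$$
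If the next value of $U_t$ is $u$, then $\Psi$ changes by the step function
$$\Delta(u)=\sum_I\Big[\mathbf 1\{u\in I\}(\cosh\eta-1)\cosh(\eta b_I)+\chi_I(u)\sinh\eta\,\sinh(\eta b_I)\Big].$$

Call a round *ordinary* if all $\omega_j<2$ at its start, and *corrective* otherwise. Let $\nu$ count the corrective rounds so far. Let $\mathbf s\in\mathbb R^k$ be the sum, over ordinary rounds so far, of the vectors $(\tau_i(y_t)-\mathbb E_{p_t}\tau_i)_{i=1}^k$. We control the potential
$$\Phi=\|\mathbf s\|^2/D+2\Psi/\eta+\nu,$$
which starts at zero.

**Ordinary rounds.** Use Proposition 5.1 with $G=2\Delta/\eta$, $f=\frac2D\sum_i\mathbf s_i\tau_i$ and $\delta=k/D$. Since $\cosh\eta-1\le\eta^2$, we have $\int G\le4\eta L$. The increment of $\mathbf s$ has squared norm at most $4k$. So $\Phi$ grows by at most $4\eta L+5k/D$.

**Corrective rounds.** Choose $j$ with the largest $\omega_j$, so that $\omega_j\ge2$. Consider the probability density
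$$1-\sum_{I\in\mathcal I_j}\operatorname{sign}(b_I)\chi_I,$$
which is at most $2$. The functions $\chi_I$ are orthogonal, and $|\sinh|\ge\cosh-1$. So the mean of $\Delta$ under this density is at most
$$2\eta^2L\omega_j-\eta(\omega_j-1)\le-\eta/2.$$
Pick $u\in(0,1)$ with $\Delta(u)\le-\eta/2$, and forecast $u\delta_{-1}+(1-u)\delta_1$. Then $\Psi$ decreases and $\Phi$ does not increase.

**Moment error.** At all times,
$$\Phi\le4\eta LT+5kT/D\le0.09D.$$
Hence $\|\mathbf s\|\le0.3D$ and $\nu\le0.09D$. Applying (1) to the ordinary rounds gives $M_t\le\sqrt2\|\mathbf s\|+2\nu\le D$.

**Quantile error.** Before an ordinary round, $\sum_I\cosh(\eta b_I)<2^{L+1}$. After it, this sum is at most $e^\eta2^{L+1}\le2^{L+2}$. The first round is ordinary, and corrective rounds decrease the sum. So at all times $e^{\eta|b_I|}\le2^{L+3}$, and hence $|b_I|\le3L/\eta$.

Let $q$ be a multiple of $2^{-L}$. The expansion of $\mathbf 1\{u\le q\}-q$ in the functions $\chi_I$ has at most one nonzero coefficient for each $j$. Each coefficient has magnitude at most $1/2$. The error at level $q$ is therefore at most $3L^2/(2\eta)=150L^3T/D$. ∎

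### A.9 Proof of Theorem 3.2

**Part (a).** Take $c=10^{-11}/20$. Since $D\le c\sqrt{kT}\le cT$, the term $10D$ is at most half of the right side in Theorem 4.1. This gives the lower bound.

For $D\ge28(k+1)$, the upper bound follows from Theorem 5.2(a), because $\sqrt T\le kT/D\le T$. For $2\le D<28(k+1)$, repeating the last outcome achieves $(T,D)$, and $T\le42\min\{T,kT/D\}$.

**Part (b).** Let $(A,D)$ be achievable in either sense. If $A\ge D$, then $A\ge T/D$ because $D\ge\sqrt T$. Otherwise Theorem 4.3 gives $5AD\ge2T/25$. This proves the lower bound.

Theorem 5.3 gives the upper bound for levels that are multiples of $2^{-L}$. For arbitrary levels, take $L=\lceil\log_2T\rceil$. Monotonicity between adjacent multiples of $2^{-L}$ adds at most $T2^{-L}\le1$ to the error. ∎
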